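\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{dis}{Discussion}

\begin{document}

\title{Distance-Based Formation Control and Target Tracking Without Rigidity: Global Exponential Convergence for Unknown Nonlinear Agents with Time-Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves the distance-based formation control and target tracking problem for nonlinear agents of order two or higher whose dynamics, state delays, disturbances and sign-definite input matrices are unknown. The sensing graph only has to be connected and the desired distances realizable, and both conditions are necessary. Each agent measures the relative positions of its neighbors and the derivatives of its own position in a fixed local frame. Only the leader senses the target, whose derivatives are bounded. The agents share a clock and exchange no messages. With exact measurements and gains that grow in time, the distance and tracking errors converge to zero from every initial condition at an assigned exponential rate. The inputs are continuous, and they are bounded when the target trajectory is bounded. With constant gains, the errors are uniformly ultimately bounded, with any given ultimate bound, on any given bounded set of initial states and target velocities. An example exhibits a formation that is reached exponentially although the standard gradient law cannot even make its errors integrable.
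\end{abstract}

\begin{IEEEkeywords}
Formation control, target tracking, delay systems, funnel control, global convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{team} of vehicles that escorts a moving object has to hold a geometric pattern while it travels. The pattern can be specified by positions, displacements or distances \cite{survey}. Distances need no common coordinate frame, but they lead to a nonconvex problem. The usual gradient law is locally convergent at infinitesimally rigid frameworks and has incorrect equilibria \cite{krick}.

Aryankia and Selmic \cite{source} considered planar second-order agents with unknown nonlinearities, state delays and disturbances. Their main theorem gives uniform ultimate boundedness (UUB) of the distance errors under a neuro-adaptive law. It requires a minimally and infinitesimally rigid framework, small initial distance errors, known bounds on the delay, the delayed term and the input gain, and a broadcast of target data to all followers. One gain is tuned to the smallest singular value of the normalized rigidity matrix.

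Prescribed transients for disturbed single integrators were obtained in \cite{mehdifar}, and unknown leader velocities were treated in \cite{vu}. The closest recent work is that of Schaa, Charitidou, Dimarogonas and Berger \cite{schaa}. Their model-free laws keep the distance errors of higher-order nonlinear agents inside funnels of nonvanishing width. The agents have identity input matrices and no delays, and the graph is a tree or is minimally and infinitesimally rigid. Almost global convergence is known for first-order planar agents on triangulated graphs \cite{chen,bipolar}. It is also known on any connected graph when the agents know desired angles and exchange scalars \cite{zhao}.

This paper removes both rigidity and locality from the theorem of \cite{source} and replaces UUB by convergence. We assume a common clock and exact measurements. The contributions are as follows.

(i) For every connected graph and all realizable distances, in any dimension, a controller with growing gains drives the errors to zero from every initial condition at an assigned exponential rate. In contrast with \cite{source,schaa}, this includes flexible frameworks with cycles, redundant frameworks and singular frameworks.

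(ii) The controller uses no bounds on the dynamics, delays or target motion, no control directions, no relative velocities and no messages. Its parameters need not be tuned to the graph.

(iii) If the initial states and the target speed are bounded a priori, large parameters give an explicit error envelope, and a nearly correct formation stays close to its initial shape. A constant-gain version gives semiglobal UUB with an arbitrarily small ultimate bound.

The main idea is that a linear tracking loop makes the physical network solve Laplacian equations, whose solutions can be read from sensed relative positions. The agents use these solutions to run a search on a fast clock, while they physically follow a smoothed version of its iterates.

Several ingredients are known. The input law is the funnel controller of \cite[Example~1.6]{bir}. The descent step is the stress majorization step of de Leeuw \cite{deleeuw}, and its analysis follows the \L{}ojasiewicz method \cite{absil,noll}; see \cite{tadic} for perturbed iterations. Resampling only the variables of violated constraints appears in \cite{duffy}. Passing information through motion appears in \cite{dieudonne}, and integration against test functions to avoid differentiating data appears in \cite{shinbrot}.

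\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Let $G=(V,E)$ be a connected undirected graph with $V=\{1,\dots,N\}$, $N\ge2$, and neighbor sets $N_i$. For $p\in(\mathbb R^d)^N$ write $p_{ij}=p_i-p_j$. Orient each edge arbitrarily, and define the incidence map $B$ by $(Bp)_a=p_{ij}$ for $a=(i,j)\in E$. Put
\begin{equation}
H=B^TB+\operatorname{diag}(I_d,0,\dots,0).
\end{equation}
Let $\Pi$ be the orthogonal projector onto $U=\operatorname{range}B$. Its blocks have the form $\Pi_{ab}I_d$ with scalars $\Pi_{ab}=\Pi_{ba}$.

\begin{lemma}\label{lem:H}
The matrix $H$ is positive definite. If $\xi=H^{-1}B^Tz$, then $\xi_1=0$ and $B\xi=\Pi z$.
\end{lemma}
\begin{IEEEproof}
We have $p^THp=\|Bp\|^2+\|p_1\|^2$, and $G$ is connected. Adding the $N$ blocks of $H\xi=B^Tz$ gives $\xi_1=0$. Hence $B^T(B\xi-z)=0$.
\end{IEEEproof}

Each edge $a=(i,j)$ has a desired length $d_a=d_{ij}=d_{ji}>0$. A \emph{realization} is a configuration $p^*$ with $\|p^*_{ij}\|=d_{ij}$ on all edges. Suppose that one exists. For $q\in(\mathbb R^d)^{E}$ define
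\begin{equation}
D(q)=\Big(\sum_{a\in E}(\|q_a\|-d_a)^2\Big)^{1/2},\quad
P(q)_a=d_a\frac{q_a}{\|q_a\|},
\end{equation}
with $P(q)_a=0$ if $q_a=0$.

\begin{lemma}\label{lem:loj}
There are $c_0>0$, $\alpha\in[2/3,1)$ and $0<\delta\le\min\{1,\min_a d_a/2\}$ such that
\[
\|q-\Pi P(q)\|\ge c_0D(q)^{2\alpha}\quad\text{if } q\in U,\ D(q)\le\delta .
\]
\end{lemma}
\begin{IEEEproof}
The \L{}ojasiewicz inequality \cite{loj} states that a function $F$ that is real analytic near $x_0$ satisfies $\|\nabla F(x)\|\ge c|F(x)-F(x_0)|^\alpha$ near $x_0$, for some $c>0$ and $\alpha\in(0,1)$. The restriction of $D^2$ to $U$ is analytic near its compact zero set, with gradient $2(q-\Pi P(q))$. Cover the zero set by finitely many such neighborhoods. Since $D$ has compact sublevel sets, they contain $\{q\in U:D(q)\le\delta\}$ for small $\delta$. The exponents can be raised to a common value because $D\le1$ there.
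\end{IEEEproof}

\begin{lemma}\label{lem:desc}
Let $\Delta\in(0,1]$ and $J\ge1$. Let $q_J,q_{J+1},\ldots\in U$ be a finite or infinite sequence with
\begin{equation}\label{eq:iter}
q_{l+1}=\Pi P(q_l+\eta_l),\qquad \|\eta_l\|\le \Delta/(4l^2).
\end{equation}
Put $M_l=D(q_l)^2+2\Delta^2\sum_{j\ge l}j^{-4}$, and assume $M_J\le\delta^2$. Then $M_l$ is decreasing, $M_l\le C_1^2/(l-J)$ for $l>J$, and
\begin{equation}\label{eq:length}
\sum_{j\ge l}\|q_{j+1}-q_j\|\le C_2M_l^{1-\alpha}\qquad(l\ge J).
\end{equation}
The constants $C_1,C_2$ depend only on $c_0$ and $\alpha$.
\end{lemma}
\begin{IEEEproof}
Suppose $M_l\le\delta^2$. Then $\|(q_l)_a\|\ge d_a/2$ for all $a$, so $\|P(q_l+\eta_l)-P(q_l)\|\le4\|\eta_l\|$. Thus $q_{l+1}=\Pi P(q_l)+r_l$ with $r_l\in U$ and $\|r_l\|\le\Delta l^{-2}$. Using Pythagoras' theorem twice,
\begin{align*}
D(q_{l+1})^2&\le\|q_{l+1}-P(q_l)\|^2\\
&=\|(I-\Pi)P(q_l)\|^2+\|r_l\|^2\\
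&=D(q_l)^2-\|q_l-\Pi P(q_l)\|^2+\|r_l\|^2 .
\end{align*}
Therefore $M_{l+1}\le M_l-b_l^2$, where
\[
b_l=\big(\|q_l-\Pi P(q_l)\|^2+\Delta^2l^{-4}\big)^{1/2}.
\]
By induction this holds for all $l$.

The second term of $M_l$ is at most $3\Delta^2l^{-3}$, and $(3\Delta^2l^{-3})^\alpha\le3\Delta l^{-2}$ since $\alpha\ge2/3$. Lemma~\ref{lem:loj} then gives $M_l^\alpha\le C_1b_l$ with $C_1=3+1/c_0$. As $M_l\le1$, we get $M_{l+1}\le M_l-M_l^2/C_1^2$. Hence $1/M_{l+1}\ge1/M_l+1/C_1^2$, which proves the bound on $M_l$. Finally, by concavity,
\begin{align*}
\|q_{l+1}-q_l\|\le2b_l&\le2C_1M_l^{-\alpha}(M_l-M_{l+1})\\
&\le\frac{2C_1}{1-\alpha}\big(M_l^{1-\alpha}-M_{l+1}^{1-\alpha}\big).
\end{align*}
Summation yields \eqref{eq:length}.
\end{IEEEproof}

\subsection{Problem Formulation}

Agent $i$ has position $p_i\in\mathbb R^d$, velocity $v_i=\dot p_i$, input $u_i\in\mathbb R^d$ and state $x_i=(p_i,\dot p_i,\dots,p_i^{(m-1)})$, where $m\ge2$. It obeys
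\begin{equation}\label{eq:plant}
\begin{split}
p_i^{(m)}={}&f_i(x_i)+g_i(x_i)u_i\\
&+h_i\big(x_i(t-\tau_i(t))\big)+w_i(x_i,t).
\end{split}
\end{equation}
The initial history of $x_i$ on $(-\infty,0]$ is bounded and continuous. None of $f_i,g_i,h_i,w_i,\tau_i$ is known. The model of \cite{source} has $m=d=2$ and constant delays. Agent $1$ is the leader, and the target has position $p_r$ and velocity $v_r$.

\begin{assumption}\label{as:1}
The maps $f_i,g_i,h_i$ are locally Lipschitz. The map $w_i$ is measurable in $t$ and, on each compact set of states, is bounded and Lipschitz in $x_i$ uniformly in $t$. The delay $\tau_i\ge0$ is measurable and may be unbounded.
\end{assumption}

\begin{assumption}\label{as:2}
There is an unknown sign $\varsigma_i\in\{-1,1\}$ such that $\varsigma_i(g_i+g_i^T)$ is positive definite at every state.
\end{assumption}

\begin{assumption}\label{as:3}
The trajectory $p_r$ is of class $C^m$, and $\dot p_r,\dots,p_r^{(m)}$ are bounded by unknown constants.
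\end{assumption}

\begin{assumption}\label{as:4}
The graph $G$ is connected, and the distances $d_{ij}$ have a realization in $\mathbb R^d$.
\end{assumption}

\begin{assumption}\label{as:5}
Agent $i$ knows the time $t$ and the numbers $d_{ij}$, $j\in N_i$. It measures $p_{ij}$, $j\in N_i$, and $\dot p_i,\dots,p_i^{(m-1)}$. The leader also measures $e_r=p_r-p_1$. Measurements and inputs are expressed in a local frame with an unknown constant orthogonal matrix $Q_i$.
\end{assumption}

With $e_{ij}=\|p_{ij}\|-d_{ij}$, the objective is
\begin{equation}\label{eq:goal}
e_{ij}\to0\ \ ((i,j)\in E),\quad e_r\to0,\quad v_i-v_r\to0\ \ (i\in V).
\end{equation}

\begin{remark}\label{rem:nec}
Assumption~\ref{as:4} is necessary. If all $e_{ij}\to0$, translate one vertex of each component to the origin; a limit point is then a realization. If $G$ is disconnected, a component without the leader moves in the same way for all targets, so it cannot match all their velocities.
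\end{remark}

\section{Formation Control of Nonlinear Systems of Arbitrary Order}

\subsection{Control Algorithm Design}

All agents use the same parameters $\lambda,\theta,\mu_0>0$. Define
\begin{equation}\label{eq:clock}
\kappa(t)=e^{\theta(t+t^2)},\qquad \mu(t)=\mu_0\kappa(t)^{m+4}.
\end{equation}
\emph{Slot} $k\ge1$ is the interval $I_k=[t_k,t_{k+1})$, where $\kappa(t_k)=k$.

\emph{Reference filter.} Agent $i$ measures $y_i=\sum_{j\in N_i}p_{ij}$, except that the leader uses $y_1=\sum_{j\in N_1}p_{1j}-e_r$. Thus $y=H(p-\mathbf 1_N\otimes p_r)$. For each neighbor $j$, agent $i$ stores a vector $z_{ij}$ that is constant on each slot and starts at $p_{ij}(0)$. It runs the filter
\begin{equation}\label{eq:filter}
\Big(1+\frac1\lambda\frac{d}{dt}\Big)^m\hat y_i=y_i^*,\qquad y_i^*=\sum_{j\in N_i}z_{ij},
\end{equation}
from $\hat y_i(0)=y_i(0)$ with zero initial derivatives.

\emph{Edge readout.} Fix a smooth function $\Phi$ with compact support in $(0,1)$ and integral one. Let $\Phi_k(t)=|I_k|^{-1}\Phi((t-t_k)/|I_k|)$. At the end of slot $k$, agent $i$ has computed
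\begin{equation}\label{eq:read}
\hat q_{ij}^k=\int_{I_k}\Big[\Big(1-\frac1\lambda\frac{d}{dt}\Big)^m\Phi_k\Big](t)\,p_{ij}(t)\,dt .
\end{equation}
Note that $\hat q^k_{ji}=-\hat q^k_{ij}$.

\emph{Probes.} For each $j\in N_i$, agent $i$ has frequencies $\omega_{ij1},\dots,\omega_{ijd}$. We require that all these frequencies, together with $\pi$, be linearly independent over $\mathbb Q$. Square roots of distinct primes qualify, and so, almost surely, do independent uniform draws. The $l$th probe is
\begin{equation}\label{eq:probe}
\zeta_{ij}^l=d_{ij}Q_i\big(\sin l\omega_{ij1},\dots,\sin l\omega_{ijd}\big)^T .
\end{equation}
The factor $Q_i$ only records that the agent forms this vector in its own frame. By Kronecker's theorem \cite[Ch.~23]{hardy}, the positive integer multiples of such a frequency vector are dense modulo $2\pi$. So the closure of every tail of the sequence $(\zeta^l)$ contains the compact set
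\[
\mathcal Z=\{\zeta:\ \|\zeta_{ij}\|\le d_{ij}\ \text{for all } i\in V,\ j\in N_i\}.
\]

\emph{Update of $z$.} The slots are grouped into epochs $n=1,2,\dots$. Epoch $n$ starts with all edges unmarked and has two phases.
\begin{enumerate}
\item \emph{Probing} consists of $n$ sweeps of $n$ slots each. In slot $l$ of sweep $\sigma$, agent $i$ uses $z_{ij}=\zeta_{ij}^l$ on its marked edges and leaves its other vectors unchanged. At the end of the slot, it marks an edge for the rest of the phase if
\begin{equation}\label{eq:mark}
\big|\,\|\hat q_{ij}\|-d_{ij}\big|>\sigma/n^2 .
\end{equation}
\item \emph{Descent} consists of $n^5$ slots. In each of them, agent $i$ uses $z_{ij}=d_{ij}\hat q_{ij}/\|\hat q_{ij}\|$, where $\hat q_{ij}$ comes from the preceding slot. If $\hat q_{ij}=0$, it uses $z_{ij}=0$.
\end{enumerate}
The two ends of an edge always agree on its mark. Apart from \eqref{eq:probe}, every formula of the controller is unchanged by a constant orthogonal change of frame. We may therefore analyze it in one global frame.

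\subsection{Convergence of the Stored Vectors}

Let $\xi^k$ be the value of $H^{-1}y^*$ in slot $k$, and put
\[
q^k=B\xi^k\in U,\qquad \eta^k=\hat q^k-q^k .
\]
Call $z$ \emph{balanced} if $z_{ji}=-z_{ij}$ on all edges, and then regard it as an element of $(\mathbb R^d)^E$. In that case $y^*=B^Tz$, and Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:bal}
q^k=\Pi z,\qquad \xi^k=H^{-1}B^Tq^k .
\end{equation}
The vectors are balanced initially and in every descent slot.

From now on, constants may depend without mention on $G$, $d$, $m$, $\lambda$, $\Phi$, the distances, the frames and the frequencies. The letter $C$ denotes constants that may change from line to line. The next lemma concerns only the update rule, with $(\eta^k)$ viewed as an arbitrary error sequence.

\begin{lemma}\label{lem:plan}
(a) Suppose $\|Bp(0)\|\le R_0$ and $\|\eta^k\|\le1/(4k^2)$ for all $k\ge k_0$. Then there is a realization $p^\infty$ with $p_1^\infty=0$ such that
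\begin{equation}\label{eq:plan}
\|\xi^k-p^\infty\|\le Ck^{\alpha-1}\qquad(k\ge1),
\end{equation}
where $C$ depends only on $k_0$ and $R_0$.

(b) For each $\varepsilon>0$ there is $\Delta>0$ with the following property. If $D(Bp(0))\le\Delta$ and $\|\eta^k\|\le\Delta/(4k^2)$ for all $k$, then $\|q^k-Bp(0)\|\le\varepsilon$ for all $k$.
\end{lemma}

\begin{IEEEproof}
Let $k(l)$ be the number of the $l$th descent slot. Counting the probing slots gives $l+1\le k(l)\le5l$. Put $q_l=q^{k(l)-1}$ and $\eta_l=\eta^{k(l)-1}$. A probing phase without marks leaves $z$ unchanged. Hence, by \eqref{eq:bal}, $q_{l+1}=\Pi P(q_l+\eta_l)$ unless a mark is set between the two descent slots. Every slot of epoch $n$ has $k\ge n$. Throughout an epoch $n\ge k_0$ we therefore have
\begin{equation}\label{eq:noise}
\|\eta^k\|\le1/(4n^2).
\end{equation}

\emph{Step 1: a good probing phase is the last one with marks.} Choose $n_0\ge k_0$ such that, for all $n\ge n_0$,
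\begin{equation}\label{eq:n0}
n^{-3}\le\delta^2/4,\qquad C_1n^{-5/2}\le\tfrac12(n+1)^{-2}.
\end{equation}
Suppose $D(q^k)\le\delta/2$ in the last probing slot of an epoch $n\ge n_0$. Let the next slot be $k(J)$, so that $J\ge n$. With $\Delta=1$ we have $M_J\le\delta^2/4+3n^{-3}\le\delta^2$.

Let $n'\ge n$, and assume that epochs $n+1,\dots,n'$ have no marks. By Lemma~\ref{lem:desc}, $D(q^k)\le C_1(n')^{-5/2}$ in the last slot of epoch $n'$. By \eqref{eq:noise} and \eqref{eq:n0}, test \eqref{eq:mark} fails in each successive probing slot of epoch $n'+1$. By induction, no edge is marked after epoch $n$, and Lemma~\ref{lem:desc} applies to the whole sequence $(q_l)_{l\ge J}$.

\emph{Step 2: the marked set settles.} Consider an epoch $n\ge n_0$ with $n>|E|$. Some sweep $\sigma$ adds no mark. We claim that the next sweep, if there is one, adds none either. As long as no mark has been added, its slot $l$ has the same $z$, and so the same $q$, as slot $l$ of sweep $\sigma$. By \eqref{eq:noise}, the left side of \eqref{eq:mark} on an unmarked edge is then at most $\sigma/n^2+1/(2n^2)$. This is below the new threshold, which proves the claim.

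The marked set $F$ is thus constant during the last sweep, and in all slots of that sweep
\begin{equation}\label{eq:unmarked}
\big|\,\|q^k_a\|-d_a\big|\le2/n\qquad(a\notin F).
\end{equation}

\emph{Step 3: marked and unmarked edges decouple.} Fix a realization $p^*$ and a small $\varrho>0$. Choose $n>\max\{n_0,|E|,1/\varrho\}$ so that
\begin{itemize}
\item each point of $\mathcal Z$ is within $\varrho$ of one of $\zeta^1,\dots,\zeta^n$;
\item $\zeta^n$ is within $\varrho$ of the balanced point $Bp^*\in\mathcal Z$.
\end{itemize}
The first property holds for all large $n$ and the second for infinitely many $n$.

Let $z^0$ be the balanced value of $z$ at the start of epoch $n$. For balanced $\zeta\in\mathcal Z$, let $z(\zeta)$ equal $\zeta$ on $F$ and $z^0$ off $F$. Some slot of the last sweep uses vectors within $\varrho$ of $z(\zeta)$. Since $q$ is a fixed linear function of the stored vectors, \eqref{eq:bal} and \eqref{eq:unmarked} give
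\[
\big|\,\|(\Pi z(\zeta))_a\|-d_a\big|\le C\varrho\qquad(a\notin F),
\]
where $C$ depends only on $G$.

Fix $a\notin F$, $b\in F$ and a unit vector $o$. Let $\zeta$ vanish off $b$, with $\zeta_b$ equal to $0$, $d_bo$ and $-d_bo$ in turn. The resulting vectors $(\Pi z(\zeta))_a$ have the form $x$ and $x\pm\Pi_{ab}d_bo$. If $C\varrho\le d_a$, the parallelogram identity gives
\[
\Pi_{ab}^2d_b^2\le(d_a+C\varrho)^2-(d_a-C\varrho)^2=4Cd_a\varrho .
\]
The matrix $\Pi$ has finitely many entries. If $\varrho$ is small in terms of $G$ and the distances, it follows that $\Pi_{ab}=0$ for all $a\notin F$ and $b\in F$.

By symmetry of $\Pi$, the part of $\Pi z$ on $F$ then depends only on the part of $z$ on $F$. Consequently,
\[
(\Pi z(Bp^*))_b=(\Pi Bp^*)_b=(Bp^*)_b\qquad(b\in F).
\]
The last probing slot uses $\zeta^n$, so its length errors on $F$ are at most $C\varrho$. Together with \eqref{eq:unmarked}, this gives $D(q^k)\le\delta/2$ in that slot if $\varrho$ is small. The argument includes the cases $F=\emptyset$ and $F=E$.

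\emph{Step 4: the rate.} Step 1 applies to the epoch chosen in Step 3, whose number depends only on $k_0$. By Lemma~\ref{lem:desc}, $q_l$ tends to some $q^\infty\in U$ with $D(q^\infty)=0$, and $\|q_l-q^\infty\|\le C(l-J)^{\alpha-1}$ for $l>J$. In each slot $k\ge k(J)$ the vectors are balanced, and $q^k=q_l$ for some $l>J$ with $l\ge k/5$. Put $p^\infty=H^{-1}B^Tq^\infty$. By Lemma~\ref{lem:H}, this is a realization with $p_1^\infty=0$, and \eqref{eq:bal} gives \eqref{eq:plan} for $k\ge k(J)$. The earlier slots are covered by enlarging $C$, because at all times
\begin{equation}\label{eq:zbound}
\|z_{ij}\|\le\max\{\|p_{ij}(0)\|,\sqrt d\,d_{ij}\}.
\end{equation}

\emph{Step 5: part (b).} Here $q_1=Bp(0)$ and $M_1\le4\Delta^2$. Take $\Delta\le\delta/2$ so small that
\[
\min\{2\Delta,C_1n^{-5/2}\}\le\tfrac12(n+1)^{-2}\qquad(n\ge1).
\]
Epoch $1$ has no marks, since $5\Delta/4<1$. The induction of Step 1, with $J=1$, shows that no later epoch has any. By \eqref{eq:length}, $\|q^k-Bp(0)\|\le C_2(2\Delta)^{2-2\alpha}$, which is at most $\varepsilon$ for small $\Delta$.
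\end{IEEEproof}

\subsection{Tracking of the Filtered Reference}

Agent $i$ forms the auxiliary variables
\begin{equation}\label{eq:aux}
\begin{aligned}
\nu_i&=-\mu\,(y_i-\hat y_i),\qquad \chi_{i,0}=v_i,\\
\chi_{i,l+1}&=\chi_{i,l}+\mu^{-2}\dot\chi_{i,l}\qquad(0\le l\le m-3),\\
s_i&=\chi_{i,m-2}-\nu_i,\\
\rho_i&=(1+\|s_i(0)\|)(\mu_0/\mu)^{2m}.
\end{aligned}
\end{equation}
Each $\chi_{i,l}$ is a known linear combination of the measured signals $v_i,\dots,v_i^{(l)}$. For second-order agents, $s_i=v_i+\mu(y_i-\hat y_i)$. Define
\[
\bar p=H^{-1}\hat y,\qquad \tilde p=p-\mathbf 1_N\otimes p_r-\bar p .
\]
We say that the data are \emph{$R$-bounded} if $\|p_i(0)-p_r(0)\|$, $\|p_i^{(l)}(0)\|$ and $\sup_t\|v_r(t)\|$ are at most $R$ for all $i$ and all $1\le l<m$.

\begin{lemma}\label{lem:track}
Consider a motion on $[0,T)$, $T\le\infty$, with locally absolutely continuous states and $\|s_i\|<\rho_i$ for all $i$. There are constants $C_3$ and $C$, independent of $T$, such that
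\begin{gather}
\|\tilde p\|\le C_3/\mu,\qquad \|\tilde p^{(l)}\|\le C\mu^{-1/2}\quad(l<m),\label{eq:track}\\
\|p^{(m)}-\mu^{2m-4}\dot s\|\le C\quad\text{almost everywhere}.\label{eq:sdot}
\end{gather}
For $R$-bounded data and all $\mu_0$ that are large enough in terms of $\theta$, the constant $C_3$ depends only on $R$. The same conclusions hold if $\mu\equiv\mu_0$ is a sufficiently large constant.
\end{lemma}

\begin{IEEEproof}
Let $\bar v=\mathbf 1_N\otimes v_r+\dot{\bar p}$. By \eqref{eq:zbound}, stability of \eqref{eq:filter} and Assumption~\ref{as:3}, the signals $\bar v,\dots,\bar v^{(m-1)}$ are bounded, regardless of how fast $z$ switches. Stack the variables \eqref{eq:aux} over the agents. Since $\nu=-\mu H\tilde p$,
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot\nu&=(\dot\mu/\mu)\nu-\mu H(\chi_0-\bar v),\\
\dot\chi_l&=\mu^2(\chi_{l+1}-\chi_l)\qquad(0\le l\le m-3),
\end{aligned}
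\end{equation}
with $\chi_{m-2}=\nu+s$. Put $X=(\nu,\chi_0,\dots,\chi_{m-3})$ and $\Lambda=\operatorname{diag}(\mu I,\mu^2I,\dots,\mu^2I)$; for $m=2$, $X=\nu$. Then \eqref{eq:lin} reads
\begin{equation}\label{eq:X}
\Lambda^{-1}\dot X=A_0X+(\dot\mu/\mu^2)A_1X+A_2\bar v+A_3s,
\end{equation}
with constant matrices $A_0,\dots,A_3$.

\emph{Step 1: a stability estimate.} We claim that there are $\gamma\in(0,1)$ and $C_0$, depending only on $H$ and $m$, with the following property. Suppose that, from a time $t_*$ on,
\[
\mu\ge1/\gamma,\quad \Lambda^{-1}\dot Y=A_0Y+r,\quad \|r\|\le\gamma\|Y\|+r_0,
\]
where $r_0$ is constant. Then
\begin{equation}\label{eq:iss}
\|Y(t)\|\le C_0(\|Y(t_*)\|+r_0)\qquad(t\ge t_*).
\end{equation}

Name the blocks of $Y$ like those of $X$. Put $\Omega_l=\chi_l-\nu$ for $l\le m-3$, and $\Omega_{m-2}=0$. With $r_\nu$ and $r_{\chi_l}$ the blocks of $r$,
\begin{align*}
\dot\nu&=\mu(-H\nu-H\Omega_0+r_\nu),\\
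\dot\Omega_l&=\mu^2(\Omega_{l+1}-\Omega_l+r_{\chi_l})-\dot\nu .
\end{align*}
Moreover,
\[
\sum_l\Omega_l^T(\Omega_{l+1}-\Omega_l)=-\tfrac12\|\Omega_0\|^2-\tfrac12\sum_l\|\Omega_{l+1}-\Omega_l\|^2,
\]
which is at most $-c\|\Omega\|^2$ for some $c>0$.

Let $\lambda_H$ be the least eigenvalue of $H$, let $K_0=2\|H\|/\lambda_H$, and consider the norm $W=\max\{\|\nu\|,K_0\|\Omega\|\}$ of $Y$. At almost every time with $W>0$,
\[
\dot W\le
\begin{cases}
\mu(-\lambda_HW/2+\|r\|),& W=\|\nu\|,\\
\mu^2(-cW+C\gamma W+C\|r\|),& W=K_0\|\Omega\|.
\end{cases}
\]
For small $\gamma$, both bounds are negative once $W$ exceeds a fixed multiple of $r_0$. This proves \eqref{eq:iss}.

Now split $X=X^a+X^b$. Here $X^a$ solves \eqref{eq:X} with $s=0$ and initial value $X(0)$, and $X^b$ solves it with $\bar v=0$ and initial value zero. Put $\chi^a_{m-2}=\nu^a$ and $\chi^b_{m-2}=\nu^b+s$, so that $v=\chi_0^a+\chi_0^b$.

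\emph{Step 2: the part $X^a$.} Differentiating its equation $l\le m-1$ times shows that $Y=(X^a)^{(l)}$ satisfies
\[
\Lambda^{-1}\dot Y=A_0Y+A_2\bar v^{(l)}+\sum_{j\le l}L_{lj}(t)(X^a)^{(j)}.
\]
The entries of $L_{lj}$ are linear combinations of derivatives of positive order of $\mu^{-1}$ and $\mu^{-2}$, so they tend to zero. Use Gronwall's inequality up to a large time $t_*$, and \eqref{eq:iss} afterwards. Induction on $l$ shows that $(X^a)^{(l)}$ is bounded for all $l\le m-1$.

\emph{Step 3: the part $X^b$.} The signal $Y=\mu^{2m}X^b$ satisfies
\[
\Lambda^{-1}\dot Y=A_0Y+L(t)Y+A_3\mu^{2m}s,
\]
where $L(t)\to0$ and $\mu^{2m}s$ is bounded. The same argument shows that $\nu^b$ and all $\chi_l^b$, $l\le m-2$, are $O(\mu^{-2m})$. By \eqref{eq:lin}, $\dot\nu^b=O(\mu^{1-2m})$, and by induction
\[
(\chi_0^b)^{(l)}=\mu^{2l}\chi_l^b+\sum_{j<l}c_{lj}\chi_j^b\qquad(l\le m-2).
\]
Here $c_{lj}$ is a polynomial in $t$ and $\mu^2$, of degree at most $l$ in $\mu^2$. These derivatives are therefore $O(\mu^{-1})$. One more differentiation gives
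\[
(\chi_0^b)^{(m-1)}=\mu^{2m-4}\dot s+O(\mu^{-1}).
\]
With Step 2, this proves \eqref{eq:sdot}. The bounds \eqref{eq:track} follow from $\tilde p=-H^{-1}(\nu^a+\nu^b)/\mu$, Step 2 and the identity $\frac{d}{dt}(\nu^b/\mu)=-H\chi_0^b$.

\emph{Step 4: uniformity.} For fixed $\theta$, the functions $1/\mu$ and $\dot\mu/\mu^2$ tend to zero uniformly in $t$ as $\mu_0\to\infty$. For large $\mu_0$, we can thus apply \eqref{eq:iss} to $X$ itself with $t_*=0$. We have $\nu(0)=0$, and the coefficients that express $\chi_l(0)$ through the initial derivatives converge as $\mu_0\to\infty$ to those of $v(0)$. So $\|X(0)\|$, $\sup\|s\|$ and $\sup\|\bar v\|$ are bounded in terms of $R$. The same is then true of $\nu=-\mu H\tilde p$.

If $\mu\equiv\mu_0\ge1/\gamma$, all derivatives of $\mu$ vanish, the $c_{lj}$ are constant, and the proof applies with $t_*=0$.
\end{IEEEproof}

\section{Main Result}

The input of agent $i$ is
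\begin{equation}\label{eq:u}
u_i=\Gamma_i\sin(\Gamma_i)\,\bar s_i,\quad
\bar s_i=\frac{s_i}{\rho_i},\quad
\Gamma_i=\frac1{1-\|\bar s_i\|^2}.
\end{equation}
The transient will be described by the free response of \eqref{eq:filter},
\begin{equation}
\phi(t)=e^{-\lambda t}\sum_{l=0}^{m-1}\frac{(\lambda t)^l}{l!}.
\end{equation}
This function decreases from $1$ to $0$ at every exponential rate smaller than $\lambda$.

\subsection{Stability Analysis}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:5}, apply the controller \eqref{eq:clock}--\eqref{eq:mark}, \eqref{eq:aux}, \eqref{eq:u} to system \eqref{eq:plant}, with any $\lambda>0$.

(i) \emph{Global convergence.} For all $\theta,\mu_0>0$ and every initial history, the closed loop has a unique solution on $[0,\infty)$. There are a realization $p^\infty$ with $p_1^\infty=0$ and a constant $C$, both depending on the solution, such that
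\begin{equation}\label{eq:main}
\Big\|\frac{d^l}{dt^l}\big(p_i-p_r-p_i^\infty\big)\Big\|\le C\phi(t)
\end{equation}
for all $i\in V$, $0\le l<m$ and $t\ge0$. In particular, \eqref{eq:goal} holds. The inputs are continuous. If $p_r$ is bounded, then all $x_i$, $u_i$ and $\Gamma_i$ are bounded.

(ii) \emph{Assigned transient.} Given $R,\varepsilon>0$, there is $\theta^*$, and for each $\theta\ge\theta^*$ there is $\mu^*$, such that for $\mu_0\ge\mu^*$, all $R$-bounded data and all $t\ge0$,
\begin{align*}
|e_{ij}(t)|&\le(\|p_{ij}(0)\|+d_{ij}+\varepsilon)\,\phi(t),\quad(i,j)\in E,\\
\|e_r(t)\|&\le(\|e_r(0)\|+\varepsilon)\,\phi(t).
\end{align*}

(iii) \emph{Shape preservation.} Given $R,\varepsilon,\theta>0$, there are $\Delta,\mu^*>0$ such that for $\mu_0\ge\mu^*$ and all $R$-bounded data with $D(Bp(0))\le\Delta$,
\[
\|p_{ij}(t)-p_{ij}(0)\|\le\varepsilon\qquad(i,j\in V,\ t\ge0).
\]

The thresholds in (ii) and (iii) may depend on the network, but not on $f_i,g_i,h_i,w_i$ or $\tau_i$.
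\end{theorem}

\begin{IEEEproof}
\emph{Step 1: existence and boundedness.} The variables $s_i$ do not jump at slot boundaries, and $\|\bar s_i(0)\|<1$. On each slot, the closed loop is a Carath\'eodory delay equation. Where all $\|\bar s_i\|<1$, it is locally Lipschitz in the history for the supremum norm. A bounded interval meets finitely many slots. Hence there is a unique maximal solution on some $[0,T)$ with all $\|\bar s_i\|<1$, and Lemma~\ref{lem:track} applies to it.

Suppose that $T<\infty$ or that $p_r$ is bounded. By \eqref{eq:track}, the states are bounded on $[0,T)$. So are the delayed states, and hence $f_i$, $h_i$ and $w_i$. By compactness, there is $\underline g>0$ with $\varsigma_io^Tg_io\ge\underline g\|o\|^2$ for all $o\in\mathbb R^d$ along the solution. Since $\mu^{2m-4}\dot\rho_i$ is bounded, \eqref{eq:plant} and \eqref{eq:sdot} give
\[
\mu^{2m-4}\rho_i\,\dot{\bar s}_i=g_iu_i+r_i,\qquad\|r_i\|\le\bar r,
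\]
for some constant $\bar r$.

Choose $\Gamma^*>\max\{\Gamma_i(0),2,2\bar r/\underline g\}$ with $\sin\Gamma^*=-\varsigma_i$. When $\Gamma_i=\Gamma^*$, we have $\|\bar s_i\|^2>1/2$, and so
\[
\bar s_i^T(g_iu_i+r_i)\le-\underline g\,\Gamma^*/2+\bar r<0 .
\]
The strict inequality persists when $\Gamma_i$ is near $\Gamma^*$. Thus $\|\bar s_i\|$ decreases there, and $\Gamma_i\le\Gamma^*$ on $[0,T)$. The inputs are therefore bounded, and the $\bar s_i$ stay away from the unit sphere. If $T$ were finite, the solution could be continued. Hence $T=\infty$, and the boundedness claim in (i) is proved as well.

\emph{Step 2: accuracy of the readout.} On $I_k$ we have $(1+\lambda^{-1}\frac{d}{dt})^m\bar p=\xi^k$ and $Bp=B\bar p+B\tilde p$. Integration by parts in \eqref{eq:read} shows that $B\bar p$ contributes exactly $q^k$. Therefore
\begin{equation}\label{eq:eta0}
\|\eta^k\|\le C(1+|I_k|^{-m})\sup_{I_k}\|\tilde p\| .
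\end{equation}
Next, $|I_k|^{-1}\le\dot\kappa(t_{k+1})\le(k+1)(\theta+2\ln(k+1))$, and $\mu\ge\mu_0k^{m+4}$ on $I_k$. By \eqref{eq:track},
\begin{equation}\label{eq:eta}
\|\eta^k\|\le C_\theta C_3\,\mu_0^{-1}k^{-3},
\end{equation}
where $C_\theta$ depends only on $\theta$. So Lemma~\ref{lem:plan}(a) applies with some $k_0$ and provides $p^\infty$.

\emph{Step 3: convergence.} Let $\xi(t)=\xi^k$ on $I_k$. Since $k\ge\kappa(t)/2$ there, \eqref{eq:plan} gives $\|\xi(t)-p^\infty\|\le C\kappa(t)^{\alpha-1}$. The impulse response of \eqref{eq:filter} is
\[
\psi(t)=-\dot\phi(t)=\lambda^mt^{m-1}e^{-\lambda t}/(m-1)!\,.
\]
Consequently,
\begin{equation}\label{eq:conv}
\begin{aligned}
\bar p(t)&=\phi(t)\bar p(0)+(1-\phi(t))p^\infty+r(t),\\
r(t)&=\int_0^t\psi(t-\tau)\big(\xi(\tau)-p^\infty\big)\,d\tau .
\end{aligned}
\end{equation}
For $l<m$, the derivative $r^{(l)}$ is obtained by replacing $\psi$ with $\psi^{(l)}$. Also, $|\psi^{(l)}(t-\tau)|\le C\phi(t-\tau)\le Ce^{\lambda\tau}\phi(t)$. Hence
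\begin{equation}\label{eq:rem}
\|r^{(l)}(t)\|\le C\phi(t)\int_0^\infty e^{\lambda\tau-(1-\alpha)\theta(\tau+\tau^2)}\,d\tau .
\end{equation}
The integral is finite for every $\theta>0$ and $\alpha<1$. The derivatives of $\phi$ and the function $\mu^{-1/2}$ are $O(\phi)$. Thus \eqref{eq:track}, \eqref{eq:conv} and \eqref{eq:rem} prove \eqref{eq:main}.

\emph{Step 4: part (ii).} For fixed $\theta$ and large $\mu_0$, the constant $C_3$ depends only on $R$. By \eqref{eq:eta}, a further increase of $\mu_0$ allows $k_0=1$ in Lemma~\ref{lem:plan}(a). The constant in \eqref{eq:rem} then depends only on $R$.

The integral in \eqref{eq:rem} tends to zero as $\theta\to\infty$. Choose $\theta^*$ so that, for $\theta\ge\theta^*$, the right side of \eqref{eq:rem} with this constant is at most $\varepsilon\phi/4$. Given such a $\theta$, choose $\mu^*$ so that $k_0=1$ is allowed and $C_3/\mu\le\varepsilon\phi/4$. Then $p_i-p_r$ is within $\varepsilon\phi/2$ of
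\[
\phi\,\big(p_i(0)-p_r(0)\big)+(1-\phi)\,p_i^\infty .
\]
Both estimates follow from $p_1^\infty=0$, $\|p^\infty_{ij}\|=d_{ij}$ and $|e_{ij}|\le\|p_{ij}-p_{ij}^\infty\|$.

\emph{Step 5: part (iii).} Take $\Delta$ from Lemma~\ref{lem:plan}(b) for the accuracy $\varepsilon/(2N)$. By \eqref{eq:eta}, its hypothesis on $\eta^k$ holds for large $\mu_0$. Since $\psi\ge0$ and $\phi(t)+\int_0^t\psi=1$, the vector $B\bar p(t)$ is a convex combination of $Bp(0)$ and the $q^k$. It is therefore within $\varepsilon/(2N)$ of $Bp(0)$. For large $\mu_0$, also $\|B\tilde p\|\le\varepsilon/(2N)$. Summing along a path from $i$ to $j$ completes the proof.
\end{IEEEproof}

\begin{remark}
The limit $p^\infty$ realizes the distances. If all realizations are congruent, part (i) gives the desired shape from every initial condition. Suppose instead that a realization $p^*$ is only rigid, meaning that all nearby realizations are congruent to it. Under the conditions of part (iii), with $\varepsilon$ small, a start close to $p^*$ leads to a congruent copy of $p^*$. If the points of $p^*$ are distinct, no collision occurs in this case. We make no claim about collisions from arbitrary initial positions.
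\end{remark}

\begin{dis}
Although the inputs are bounded for a bounded target, the gains $\mu$ and $1/\rho_i$ and the slot rate grow without limit. As in other forms of asymptotic funnel control \cite{bir}, exact convergence thus relies on exact measurements. The input bound is not assigned in advance. The constants may also be very large, since probing is an exhaustive search; even deciding realizability is NP-hard \cite{saxe}. If UUB is sufficient, no gain has to grow, as the next result shows.
\end{dis}

\begin{corollary}
Let Assumptions~\ref{as:1}--\ref{as:5} hold. Modify the controller by taking $\mu\equiv\mu_0$ and $t_k=k-1$, and by holding $z$ at its value in slot $K$ from that slot on. Given $R,\varepsilon>0$, there are $K$, $\mu^*$ and $T^*$, independent of the agent dynamics, with the following property. For $\mu_0\ge\mu^*$ and $R$-bounded data, the solution exists on $[0,\infty)$ and
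\[
|e_{ij}(t)|\le\varepsilon,\quad\|e_r(t)\|\le\varepsilon\qquad((i,j)\in E,\ t\ge T^*).
\]
If $p_r$ is bounded, all states, gains and inputs are bounded.
\end{corollary}

\begin{IEEEproof}
For large $\mu_0$, Lemma~\ref{lem:track} and Step 1 of the preceding proof apply, and $\|\tilde p\|\le C_3/\mu_0$. Given $K$, \eqref{eq:eta0} yields $\|\eta^k\|\le1/(4K^2)$ for $k\le K$ if $\mu_0$ is large.

For the analysis only, continue the update rule beyond slot $K$ with $\eta^k=0$. Lemma~\ref{lem:plan}(a), with $k_0=1$, gives a realization $p^\infty$ with $p_1^\infty=0$ and $\|\xi^K-p^\infty\|\le CK^{\alpha-1}$. The actual filter input is constant from slot $K$ on, so $\|\bar p(t)-\xi^K\|\le C\phi(t-K)$ for $t\ge K$. Hence, for $t\ge K$,
\[
\|p-\mathbf 1_N\otimes p_r-p^\infty\|\le C\big(K^{\alpha-1}+\mu_0^{-1}+\phi(t-K)\big),
\]
where $C$ depends only on $R$. Choose $K$, then $\mu^*$, then $T^*$.
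\end{IEEEproof}

\section{Illustrative Example}

The following analytical comparison shows that the rate in Theorem~\ref{thm:main} is out of reach of the standard gradient law, even locally and with known dynamics.

\begin{example}
Take three planar agents on a triangle with $d_{12}=d_{23}=1$ and $d_{13}=2$. All realizations are collinear and mutually congruent. The normalized rigidity matrix has three rows and rank two, so the gain condition of \cite{source} cannot be met. The framework is neither a tree nor infinitesimally rigid, so it is also outside the scope of \cite{schaa}.

Consider undisturbed single integrators under the gradient law
\[
\dot p_i=-\sum_{j\in N_i}\frac{e_{ij}}{\|p_{ij}\|}\,p_{ij},
\]
started at a noncollinear configuration. Let $S$ be the $3\times3$ matrix with rows $(1,p_i^T)$. Then $\dot S=-L_eS$, where $L_e$ is the Laplacian with weights $e_{ij}/\|p_{ij}\|$. Liouville's formula gives
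\[
\det S(t)=\det S(0)\exp\Big(-2\int_0^t\sum_{(i,j)\in E}\frac{e_{ij}}{\|p_{ij}\|}\,d\tau\Big).
\]
If the errors tend to zero, so does the area $|\det S|/2$. The integral must then diverge. The errors are therefore not absolutely integrable, and in particular they do not decay exponentially.

For the same distances, Theorem~\ref{thm:main} with $m=2$ gives errors of order $(1+\lambda t)e^{-\lambda t}$ for any chosen $\lambda$. This holds from every initial condition, with unknown delayed dynamics and a maneuvering target.
\end{example}

\section{Conclusion}

For nonlinear agents with unknown delays, disturbances and sign-definite input matrices, distance-based formation tracking under the stated sensing model is solvable exactly when the graph is connected and the distances are realizable. With a common clock, exact measurements and growing gains, the errors converge from every initial condition at an assigned exponential rate, without rigidity or messages. Constant gains give semiglobal UUB with any ultimate bound. Measurement noise, clock offsets, input limits and global collision avoidance remain to be addressed.

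\end{document}
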